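# Smoothed Q-learning without Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed Q-learning replaces the max in Q-learning by an average that gives weight $\delta_t$ to the non-maximal actions. With discounting, any $\delta_t\to0$ gives convergence. We ask how much smoothing is needed without discounting, where cycles of zero reward can store an overestimate for ever. The answer depends on the depth $d$ to which end components nest. For noise-free cycles and learning rates $\alpha_t$, convergence from every starting point holds exactly when $\sum_t\alpha_t\delta_t^d=\infty$. Noisy cycles also generate new overestimation, of worst-case order $\sqrt{\alpha_t}\,\delta_t^{-\nu}$ up to a logarithm. The exponent $\nu$ is $d-1$, $d-\frac12$ or $d$, and can be read off the transition graph.

## 1 Undiscounted Q-learning and Overestimation

The max in Q-learning turns noise into overestimation [1]. Barber [2] counters this with the *clipped max*, which averages over actions and leaves mass $\delta_t$ on the non-maximal ones. This is essentially the $\epsilon$-greedy backup of Expected SARSA [3]. For discount $\gamma<1$ it converges whenever $\delta_t\to0$ [2]. The schedule has no effect on the limit, since discounting erases any overestimate.

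For $\gamma=1$ this fails. If a state has a "wait" action that returns to it with zero reward, then Q-learning can only increase the value of waiting, and one lucky reward is remembered for ever. Smoothing lets such an error leak away, but the leak closes as $\delta_t\to0$. How quickly may it close?

The classical undiscounted theory assumes that non-terminating policies have value $-\infty$ [4, 5], which excludes these cycles. A recent model-free result for reachability also excludes them [6]. Other methods find and collapse them [7, 8], or add a vanishing cost in a known model [9]. General results on nonexpansive iterations give convergence to *some* fixed point [10], whereas here there are many wrong ones. The accumulation of $\sqrt{\alpha_t}$ errors at tied actions underlies the discounted lower bound of Li et al. [11].

We show that the clipped max handles these cycles with no model and no collapsing, and we determine which schedules work. Our first theorem resembles Hajek's condition for simulated annealing [12], with a combinatorial depth in place of an energy barrier. The second gives the exact exponent at which overestimation defeats smoothing. We know of no earlier version of either.

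## 2 Smoothed Q-learning with $\gamma=1$

Consider a finite MDP with a terminal state $\dagger$ that is reachable from every state. We write $x=(s,a)$ for a state-action pair and $Pu(x)=\sum_{s'}p(s'|x)u(s')$. Updates are synchronous. At step $t\ge1$ each pair receives a next state $s'_t(x)\sim p(\cdot|x)$ and a reward $r_t(x)=r(x)+\sigma(x)\zeta_t(x)$. The $\zeta_t(x)$ are standard Gaussian, and all samples are independent. The update is

$$Q_{t+1}(x)=(1-\alpha_t)Q_t(x)+\alpha_t\big(r_t(x)+f_{\delta_t}(Q_t)(s'_t(x))\big),\tag{1}$$

where $0<\alpha_t<1$ and $\delta_t\in[0,\frac12]$ is non-increasing with limit zero.

Let $q^a_\delta(\cdot|s)$ put mass $1-\delta$ on $a$ and spread the rest uniformly over the other actions, or put all its mass on $a$ if there are none. For $\delta\le\frac12$ the clipped max is

$$f_\delta(Q)(s)=\max_a\sum_b q^a_\delta(b|s)Q(s,b),\qquad f_\delta(Q)(\dagger)=0.\tag{2}$$

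### 2.1 Traps

A *trap*, or end component [13], is a non-empty set $M$ of pairs whose successors all lie in its own state set $S(M)$, and whose transitions connect $S(M)$ strongly. An *exit* of $M$ is a pair outside $M$ at a state of $S(M)$. States of $S(M)$ with no exit are *interior*. A trap *branches* if it contains two pairs at the same state.

We assume that $r(x)=0$ for every pair in a trap. This is automatic if mean rewards are non-negative and values are finite. The target $Q_*$ is the optimal value over terminating policies, which for non-negative mean rewards is the optimal value over all policies.

Traps form a tree. The maximal traps have level 1. The *children* of $M$ are the maximal traps among those whose states are all interior to $M$, and their level is one higher. The *depth* $d$ is the largest level. For $d\ge2$ define

$$\nu=\begin{cases}d&\text{if some trap of level } d \text{ branches},\\ d-\tfrac12&\text{if none does, but two of them share a parent},\\ d-1&\text{otherwise}.\end{cases}$$

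Both $d$ and $\nu$ depend only on which transitions are possible.

### 2.2 Smoothing Schedules

**Theorem 1 (noise-free traps).** Let $d\ge1$, let $\sigma=0$ on all traps, and let $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

1. If $\sum_t\alpha_t\delta_t^d=\infty$, then $Q_t\to Q_*$ almost surely from every initial table.
2. Otherwise there is an initial table from which, with positive probability, $\limsup_t Q_t(x)>Q_*(x)$ for some $x$. If $\sigma>0$ on all pairs outside traps, this happens from every initial table.

Standard Q-learning is the case $\delta_t=0$ and falls under part 2.

**Theorem 2 (noisy traps).** Let $d\ge2$ and let $\sigma>0$ on all traps. Take $\alpha_t=\frac12t^{-\lambda}$ and $\delta_t=\frac12t^{-\mu}$, with $0<\lambda<1$ and $\mu>0$.

1. If $\lambda+\mu d<1$ and $2\mu\nu<\lambda$, then $Q_t\to Q_*$ almost surely, and for $t\ge2$
$$\mathbb E\|Q_t-Q_*\|_\infty\le C\big(\delta_t+\sqrt{\alpha_t\log t}\;\delta_t^{-\nu}\big).$$
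2. If $\lambda+\mu d<1$, then for some pair $x$ and all large $t$,
$$\mathbb E\,Q_t(x)-Q_*(x)\ge c\sqrt{\alpha_t}\;\delta_t^{-\nu}-C',$$
where $C'=0$ if the mean rewards and the initial table are zero. In particular, the expected overestimate tends to infinity when $2\mu\nu>\lambda$.
3. If $\lambda+\mu d>1$, then from some initial table $\liminf_t\mathbb E\,Q_t(x)>Q_*(x)$ for some $x$.

The constants, including $c>0$, depend on the MDP, the schedule and the initial table, but not on $t$. Balancing the terms in part 1 gives any rate exponent below $1/(d+2\nu+2)$.

The intuition is as follows, with time measured by $\sum_t\alpha_t$. Leaving a trap of level $j$ against the greedy policy takes $j$ non-greedy actions in quick succession, so an error stored there lasts for time $\delta^{-j}$. A choice between two noisy actions adds $\sqrt\alpha$ per unit time, giving $\sqrt\alpha\,\delta^{-j}$ in total. Switching between two sibling traps of level $d$ means crossing their leakier parent. This is affordable once per time $1/\delta$, and each such choice gains $\sqrt{\alpha/\delta}$. That produces the half-integer exponent. The proofs are in Appendices A and B.

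## 3 Demonstration

We extend the maximisation bias example of [14] used in [2]. There, state $\mathtt B$ has eight terminating actions with Gaussian rewards of mean $-0.1$. Attach a corridor $\mathtt B=\mathtt B_1,\dots,\mathtt B_d$, with moves in both directions and a wait action at $\mathtt B_d$, all of mean reward zero. The actions that stay within $\mathtt B_j,\dots,\mathtt B_d$ form the trap of level $j$, so the depth is $d$.

Suppose first that the new rewards are exactly zero. The learning rate in [2] has order $1/t$, so Theorem 1 requires $\sum_t\delta_t^d/t=\infty$. No exponentially or polynomially decaying $\delta_t$ works, whilst $\delta_t\asymp(\log t)^{-1/d}$ does.

Now give the new rewards unit variance, and take $d=2$ and $\lambda=0.55$. We compare the corridor with two variants. In one, $\mathtt B_1$ leads to two copies of $\mathtt B_2$. In the other, $\mathtt B_2$ has two wait actions. The entries below follow from Theorem 2, and a power of $t$ is a lower bound on the growth of the expected overestimate.

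| MDP | $\nu$ | $\mu=0.16$ | $\mu=0.2$ |
|---|---|---|---|
| corridor | $1$ | converges | converges |
| two copies of $\mathtt B_2$ | $3/2$ | converges | $t^{0.025}$ |
| two wait actions | $2$ | $t^{0.045}$ | $t^{0.125}$ |

Every entry satisfies the Robbins–Monro conditions and has $\sum_t\alpha_t\delta_t^d=\infty$. Duplicating a state or an action changes no optimal value, yet it can turn convergence into divergence.

## 4 Conclusion

Without discounting, smoothing decides whether Q-learning finds the right answer at all. The depth $d$ sets how fast an existing overestimate is removed, and $\nu$ sets how much is created. We have not treated asynchronous updates. In Theorem 2 the two critical lines and the factor $\sqrt{\log t}$ remain unresolved, and the lower bounds are in expectation.

## A Convergence

Write $f_t=f_{\delta_t}$, and let $A$ be the largest number of actions at a state. By (2), $f_\delta$ is monotone, subadditive and positively homogeneous, and at non-terminal states it commutes with adding constants. Define

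$$\Pi_{k,t}=\prod_{i=k}^{t-1}(1-\alpha_i),\qquad \langle y\rangle_{k,t}=\sum_{i=k}^{t-1}\alpha_i\Pi_{i+1,t}\,y_i .$$

The weights in this running average sum to $1-\Pi_{k,t}$. A *round* is an interval of steps whose learning rates sum to between 2 and 3, so that $\Pi\le\frac14$ across it.

### A.1 A barrier

Add to the tree a root of level 0. It consists of all pairs, and its only non-interior state is $\dagger$. Let $\ell(x)$ be the largest level of a node containing $x$. Nodes of equal level have disjoint state sets.

For a node $M$, merge each child into one state, delete the children's pairs, and stop on reaching a non-interior state. By maximality of the children the resulting MDP has no end component, so every stationary policy stops [13]. In such an MDP the Bellman equation has a unique solution, equal to the optimal value [15]. We use this twice.

First, at the root with rewards $r$, it gives a function $V_*$ that is constant on each maximal trap. Then $Q_*=r+PV_*$ satisfies $Q_*(s,a)\le V_*(s)$, with equality on traps. Walking within each maximal trap to its best exit gives a terminating policy $\pi$ with $Q_*(s,\pi(s))=V_*(s)$.

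Second, with reward one per step, it gives $g_M\ge0$, constant on each child, such that

$$Pg_M(s,a)\le g_M(s)-1\quad\text{if } s \text{ is interior to } M \text{ and } (s,a) \text{ is in no child of } M.$$

Set $g_M=0$ at all states not interior to $M$, and put

$$G=\sum_M\max g_M,\qquad\theta=\frac1{4A(G+1)},\qquad c_0=\frac{\theta^d}4,\qquad u=\sum_M(\theta\delta)^{\operatorname{level}(M)}g_M .$$

**Lemma 1.** The function $u$ lies in $[0,G]$ and varies by at most $G\delta^{\ell(x)}$ over the successors of $x$. For $\delta\le\delta'\le\frac12$,

$$f_{\delta'}(\Phi)\le u,\qquad\text{where }\Phi(x)=Pu(x)+c_0\delta^{\ell(x)}.\tag{3}$$

*Proof.* Let $x=(s,a)$ have level $j$ and lie in the level $j$ node $M$. On the states of $M$, every term of $u$ of level below $j$ is constant, and the only term of level $j$ is that of $M$. Hence $u$ varies there by at most $G(\theta\delta)^j$, and

$$\Phi(x)\le u(s)+(G+1)(\theta\delta)^j.$$

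If $s$ is interior to $M$, then $u(s)-Pu(x)\ge(\theta\delta)^j-G(\theta\delta)^{j+1}$, which gives the stronger bound

$$\Phi(x)\le u(s)-\tfrac14(\theta\delta)^j.$$

Now fix $s$, and let the deepest node containing it have level $k$. If $s$ is interior to that node, the stronger bound holds for all its actions. Otherwise its actions have level $k$, apart from at least one exit. Exits have level $k-1$ and satisfy the stronger bound, because $s$ is interior to the parent. Every action has weight at least $\delta/A$ in (2), so

$$f_{\delta'}(\Phi)(s)\le u(s)+(G+1)(\theta\delta)^k-\frac{\delta}{4A}(\theta\delta)^{k-1}=u(s).\qquad\square$$

**Lemma 2.** Suppose that throughout an interval of time $\delta_t\ge\delta$ and, for all $x$ and all $k\le t$,

$$X_{t+1}(x)\le(1-\alpha_t)X_t(x)+\alpha_t\big(\epsilon\delta^{\ell(x)}+f_t(X_t)(s'_t(x))\big),\tag{4}$$

$$\sum_{y}\big|\langle \mathbb 1[s'(x)=y]-p(y|x)\rangle_{k,t}\big|\le\frac{c_0}{8G}.\tag{5}$$

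Let $m\ge0$ and $R\ge8\epsilon/c_0$, and suppose that at some time $k$

$$X_k\le m+R\big(Pu+\tfrac12c_0\delta^\ell\big).\tag{6}$$

Then $X_t\le m+R(G+1)$ for the rest of the interval. One round later, (6) holds with $m$ replaced by $\max(m-Rc_0\delta^d/8,\,0)$.

*Proof.* We show by induction on $t\ge k$ that

$$X_t\le m+R\Big(Pu+\big(\tfrac12\Pi_{k,t}+\tfrac14\big)c_0\delta^\ell\Big).$$

At earlier times $i$ this gives $X_i\le m+R\Phi$, so $f_i(X_i)\le m+Ru$ by (3). This also holds at $\dagger$, since $m\ge0$. Unrolling (4), and using (5) with the bound on the variation of $u$,

$$X_t\le\Pi_{k,t}X_k+(1-\Pi_{k,t})(m+RPu)+\epsilon\delta^\ell+\tfrac18Rc_0\delta^\ell .$$

Substituting (6) completes the induction. After one round $\frac12\Pi_{k,t}+\frac14\le\frac38$, which gives the last claim. $\square$

If $X_k\le K$, we may take $m=K$ and $R=K/(2G+2)$. We obtain the following *halving property*: while $K\ge16(G+1)\epsilon/c_0$, an upper bound $K$ improves to $K/2$ within $O(\delta^{-d})$ rounds, and stays valid afterwards.

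### A.2 Removing the noise

We extend the device of subtracting a running average of the noise [4, 10]. Let $\Delta_t=Q_t-Q_*$ and

$$z_t(x)=r_t(x)+V_*(s'_t(x))-Q_*(x).$$

The $z_t$ are i.i.d., centred and sub-Gaussian, and $z_t=\sigma\zeta_t$ on traps. Since $f_t(Q_t)\le V_*+f_t(\Delta_t)$,

$$\Delta_{t+1}(x)\le(1-\alpha_t)\Delta_t(x)+\alpha_t\big(z_t(x)+f_t(\Delta_t)(s'_t(x))\big).$$

Choose a starting time $k$ and functions $w_t$ on states with $w_t(\dagger)=0$. Put $W_t(x)=\langle z(x)+w(s'(x))\rangle_{k,t}$. Suppose that for a fixed table $\beta$,

$$W_t(s,a)\le w_t(s)+\beta(s,a),\qquad0\le\beta\le\epsilon\delta^\ell.\tag{7}$$

Then $X_t=\Delta_t-W_t+\beta$ has $f_t(\Delta_t)\le f_t(X_t)+w_t$, and therefore satisfies (4).

**Underestimation.** Let $f^\pi_t$ be (2) with the maximising action replaced by $\pi(s)$. Then $f_t\ge f_t^\pi$ and $f_t^\pi(Q_*)\ge V_*-C\delta_t$. Suppose $|\langle z\rangle_{k,t}|\le\epsilon'$ for $t\ge k$. Then $X_t=-\Delta_t+\langle z\rangle_{k,t}+\epsilon'$ dominates $-\Delta_t$. It satisfies (4) with $f^\pi_t$ in place of $f_t$, all levels set to zero, and $\epsilon=\epsilon'+C\delta_k$.

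Let $h$ be the expected time to termination under $\pi$. For small $\delta_t$,

$$f_t^\pi(Ph+\tfrac12)\le(1-\delta_t)(h-1)+\delta_t\max h+\tfrac12\le h$$

at non-terminal states. So Lemma 2 and the halving property apply to this $X_t$, with $u=h$, $G=\max h$, $c_0=\frac12$ and $d=0$.

### A.3 Proof of Theorem 1, part 1

Under the conditions on $\alpha_t$, running averages of centred i.i.d. variables of finite variance tend to zero almost surely [4, Lemma 1]. Also $\langle y\rangle_{k,t}=\langle y\rangle_{1,t}-\Pi_{k,t}\langle y\rangle_{1,k}$. So for any $\epsilon>0$, from some time on, (5) holds and $|\langle z\rangle_{k,t}|\le\epsilon$. The underestimation argument then gives $\liminf\Delta_t\ge0$.

For the upper bound take $w=0$. Since $z=0$ on traps, (7) holds with $\beta=\epsilon\mathbb 1[\ell=0]$ for every $\delta$. Cut time into rounds, and let $\delta^{(n)}$ be the last value of $\delta_t$ in round $n$. Apply Lemma 2 in that round with $\delta=\delta^{(n)}$ and $R=8\epsilon/c_0$. The right side of (6) is Lipschitz in $\delta$, so (6) holds at the start of each round with

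$$m_{n+1}=\max\big(m_n-\epsilon(\delta^{(n)})^d,\,0\big)+C\epsilon\big(\delta^{(n)}-\delta^{(n+1)}\big).$$

The added terms are summable. Hence **$Q_t$ is almost surely bounded above, whether or not $\sum_t\alpha_t\delta_t^d$ diverges**. If it diverges, so does $\sum_n(\delta^{(n)})^d$, and $m_n\to0$. Then $\limsup\Delta_t\le C\epsilon$, and $\epsilon$ was arbitrary. $\square$

### A.4 Proof of Theorem 2, part 1

Work on $[k,T]$ with $k=\lceil T/2\rceil$ and $T$ large, and write $\langle\cdot\rangle_t=\langle\cdot\rangle_{k,t}$. Put

$$\alpha=\alpha_T,\qquad\delta=\delta_T,\qquad\xi=\sqrt{\alpha\log T}.$$

On this interval $\alpha_t\in[\alpha,2\alpha]$ and $\delta_t\in[\delta,2\delta]$. Also $\xi\le\delta$, because $2\mu\nu<\lambda$ and $\nu\ge1$.

We use polynomially many Gaussian and Hoeffding bounds, with constants large enough that all hold together with probability at least $1-T^{-4}$. The squared weights in a running average sum to at most $2\alpha$. Hence (5) holds and $|\langle z\rangle_t|\le C\xi$. We also have $\|Q_k\|_\infty\le\|Q_1\|_\infty+\sum_{t<k}\alpha_t\|r_t\|_\infty\le CT$.

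We claim that $w$ can be chosen so that

$$W_t(s,a)-w_t(s)\le C\xi\,\delta^{\ell(s,a)-\nu},\qquad|W_t|\le C\xi\,\delta^{\nu-d}.\tag{8}$$

If $\nu=d$, take $w=0$. Otherwise put $\kappa=\delta^{2(d-\nu)}$. Each trap $M$ of level $d$ then has one pair per state, so $P$ is an irreducible stochastic matrix on it. On $M$ define

$$Y_k=0,\qquad Y_{t+1}=(1-\alpha_t)Y_t+\alpha_t\big(z_t+(1-\kappa)PY_t\big),\qquad w_t=(1-\kappa)Y_t .$$

If $\nu=d-1$, fix $s_M\in S(M)$ and set $w_t=w_t(s_M)$ on the other states of the parent of $M$. This is unambiguous, as no two such traps share a parent. Set $w_t=0$ everywhere else.

The process $Y$ is Gaussian and independent of the sampled transitions, with

$$Y_t=\sum_{i=k}^{t-1}\alpha_iK_{i,t}z_i,\qquad K_{i,t}=\prod_{i<j<t}\big((1-\alpha_j)I+\alpha_j(1-\kappa)P\big).$$

The rows of $K_{i,t}$ are non-negative and sum to $\prod_j(1-\kappa\alpha_j)$, so $\operatorname{Var}Y_t(s)\le C\alpha/\kappa$. By irreducibility, the product over a round has all entries bounded below by a positive constant. Any two rows of $K_{i,t}$ therefore differ in $\ell_1$ by at most $C\exp(-c\sum_j\alpha_j)$, so $\operatorname{Var}(Y_t(s)-Y_t(s'))\le C\alpha$. Thus

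$$|Y_t|\le C\xi/\sqrt\kappa,\qquad|Y_t(s)-Y_t(s')|\le C\xi.$$

Both $|w_t|$ and $|W_t|$ are consequently at most $C\xi\delta^{\nu-d}$. This proves (8) for all pairs of level at most $2\nu-d$. Two kinds of pair remain.

*Pairs of level $d$.* For $x=(s,a)\in M$ we have $Y_t(s)=\langle z(x)+Pw(x)\rangle_t$, so

$$W_t(x)-w_t(s)=\kappa Y_t(s)+\langle w(s'(x))-Pw(x)\rangle_t\le C\xi\sqrt\kappa+C\xi^2.$$

The last term is Hoeffding's inequality conditional on $Y$, since $w$ varies by at most $C\xi$ on $M$. As $\xi\le\delta\le\sqrt\kappa$, the total is at most $C\xi\delta^{d-\nu}$.

*Pairs of level $d-1$, when $\nu=d-1$.* On a childless trap of this level, $w=0$ and $|W_t|\le C\xi$. On the parent of $M$, $w_t$ equals $w_t(s_M)+O(\xi)$. Hence both $W_t(x)$ and $Y_t(s_M)$ equal $\langle w(s_M)\rangle_t+O(\xi)$. Since also $w_t(s)=Y_t(s_M)+O(\xi)$, we get $W_t(x)-w_t(s)=O(\xi)$.

This proves (8), and so (7) holds with $\epsilon=C\xi\delta^{-\nu}$. The interval contains order $T^{1-\lambda}\gg\delta^{-d}\log T$ rounds. Halving $O(\log T)$ times gives $X_T\le C\epsilon$. Since $d-\nu\le\nu$, it follows that $\Delta_T\le C\xi\delta^{-\nu}$. The underestimation argument gives $\Delta_T\ge-C(\delta+\xi)$.

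The Borel–Cantelli lemma gives almost sure convergence. Since $\mathbb E\|Q_T\|_\infty^2\le CT^2$, the exceptional event contributes only $O(1/T)$ to the mean error. $\square$

## B Overestimation

### B.1 A backward walk

Imagine a walker that starts on a pair at time $T$ and runs backwards through the steps $t=T-1,\dots,1$. At step $t$ it stays where it is with probability $1-\alpha_t$. Otherwise it *moves* from its pair $x$:

- It collects $r_t(x)$ and draws a fresh $s'\sim p(\cdot|x)$, stopping if $s'=\dagger$.
- It nominates an action $a$ and goes to $(s',b)$, where $b\sim q^a_{\delta_t}(\cdot|s')$. We call the event $b\ne a$ a *slip*.

If it reaches time 1, it collects the entry of $Q_1$ on which it stands. Nominations may depend on the walker's history and on all the noise $\zeta$.

By Jensen's inequality, $\bar Q_t=\mathbb E[Q_t|\zeta]$ satisfies $\bar Q_{t+1}\ge(1-\alpha_t)\bar Q_t+\alpha_t(r_t+Pf_t(\bar Q_t))$. Induction using (2) then shows that, for every strategy,

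$$\mathbb E\,Q_T(x)\ge\text{the expected total collected by a walker started at }x.\tag{9}$$

Fix a chain $M_1\supset\dots\supset M_j$ of traps in the tree, of levels $1,\dots,j$. Layer $i<j$ is $S(M_i)\setminus S(M_{i+1})$, and layer $j$ is $S(M_j)$. An *inward rule* nominates, in layer $i<j$, a fixed action of $M_i$ that has a successor closer to $S(M_{i+1})$ in the graph of $M_i$. In layer $j$ it nominates any action of $M_j$.

The walker *escapes* when it takes an exit of $M_1$, and from then on nominates $\pi$. Each nomination succeeds with probability at least $\frac12$, so the expected number of moves after escape is bounded by a constant.

**Lemma 3.** Let $\delta_k$ be small enough. A walker that starts in $M_1$ and follows an inward rule escapes during steps $T-1,\dots,k$ with probability at most

$$C\Big(\delta_k+\sum_{t=k}^{T-1}\alpha_t\delta_t^j\Big).$$

If $j\ge2$, each replacement of $M_j$ by a sibling during the walk adds at most $C\delta_k^{j-1}$.

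*Proof.* For $i<j$, let $\tau_i(s)$ be the expected number of transitions needed to reach $S(M_{i+1})$ without slips. Let $H\ge1$ bound all the $\tau_i$, and put $\eta=2H\delta$, where $\delta$ is so small that $H\eta\le\frac12$. Define $v=\eta^i\tau_i$ on layer $i<j$, and $v=0$ on layer $j$. Then $v\le H\eta^i$ on $S(M_i)$.

Give the walker the score $Pv(x)$ at $x\in M_1$, and the score 1 once it has escaped. Suppose it arrives at $s$ in layer $i$. Every action there has score at most $H\eta^{i-1}$, since $s$ is interior to $M_{i-1}$ when $i\ge2$. Slips therefore contribute at most $\frac12\eta^i$ to the expected score. The nominated action has score at most $v(s)-\eta^i+H\eta^{i+1}$ if $i<j$, and score zero if $i=j$. In either case the expected score is at most $v(s)+\eta^j$.

So, with $\delta=\delta_t$, step $t$ raises the expected score by at most $C\alpha_t\delta_t^j$. The initial score and the changes in $\delta_t$ contribute at most $C\delta_k$ in total, because $v$ is Lipschitz in $\delta$. Replacing $M_j$ by a sibling changes $v$ only on $S(M_{j-1})$, where it is at most $C\delta_k^{j-1}$. The final expected score bounds the probability of escape. $\square$

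### B.2 Proof of Theorem 1, part 2, and Theorem 2, part 3

In both cases $\sum_t\alpha_t\delta_t^d<\infty$. Take a chain with $j=d$, a starting pair $x\in M_1$ and an exit $x_0$ of $M_1$. Choose $k$ larger than the number of states plus two, and large enough that the bound in Lemma 3 is at most $\frac12$ for every $T$.

The walker follows an inward rule down to time $k$. If it has not escaped, it then heads for the state of $x_0$ and nominates $x_0$. Since $0<\alpha_t<1$, it stands on $x_0$ at times 2 and 1 with probability at least some $c>0$ that is independent of $T$.

This strategy ignores $\zeta$, and collects rewards of expected total at least $-C$. For $Q_1=K\mathbb 1_{x_0}$, (9) gives $\mathbb E\,Q_T(x)\ge cK-C$. Taking $K$ large proves Theorem 2, part 3.

For Theorem 1, fix any run $Q_t$ and a time $t_1\in\{1,2\}$. Consider three runs of (1) from time $t_1$, all with the same sampled transitions:

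- $Q^K$ starts from $Q_{t_1}+K\mathbb 1_{x_0}$, with rewards $r_t$.
- $Q^-$ starts from $-Q_{t_1}$, with rewards $-r_t$.
- $Z$ starts from $\mathbb 1_{x_0}$, with zero rewards.

Monotonicity, homogeneity and subadditivity give $KZ_t\le Q_t^K+Q_t^-$. We have $0\le Z_t\le1$, and $\mathbb E Z_T(x)\ge c$ for large $T$ by (9). By Fatou's lemma, $\limsup_tZ_t(x)\ge c/2$ with positive probability. By A.3, applied to the MDP with negated rewards, $Q^-$ is almost surely bounded above. So for large $K$, $\limsup_tQ^K_t(x)>Q_*(x)$ with positive probability.

The choice $t_1=1$ gives the required initial table. If $\sigma(x_0)>0$, take $t_1=2$. Then $Q^K$ is the original run with $\zeta_1(x_0)$ shifted by $K/(\alpha_1\sigma(x_0))$. Shifting a Gaussian preserves null sets, so the original run also fails with positive probability. $\square$

### B.3 Proof of Theorem 2, part 2

Put $\alpha=\alpha_T$ and $\delta=\delta_T$, and start the walker in $M_1$. Working backwards from $T$, cut out $n$ blocks, in each of which the learning rates sum to between $L$ and $L+1$. We shall have $nL=O(\delta^{-d})=o(T^{1-\lambda})$, so for large $T$ all blocks lie in $[T/2,T]$.

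In each block the walker chooses between two inward rules. For a given entry pair, let $\varphi^i_t(x)$ be the probability that it occupies $x$ just before step $t$ under rule $i$. In each of the two cases below we find a set $\mathcal X$ of trap pairs such that, for every entry pair in $M_1$,

$$\varphi_t^1(\mathcal X)-\varphi_t^2(\mathcal X)\ge c\quad\text{once the elapsed learning rates sum to at least }L/2.\tag{10}$$

**Case 1: $\nu$ is an integer.** Some trap $M_j$ of level $j=\nu$ branches. For $\nu=d$ this is the definition. For $\nu=d-1$, any parent branches at a state where its child has an exit.

Let $(s_0,a^1)$ and $(s_0,a^2)$ be distinct pairs of $M_j$. Inside $M_j$, rule $i$ heads for $s_0$ and nominates $a^i$ there. Take $L=2$ and $\mathcal X=\{(s_0,a^1)\}$.

A slip occurs in the block with probability $O(\delta)$. Without slips, rule 2 occupies $\mathcal X$ only if the walker entered there and has not moved, an event common to both rules. Rule 1 also reaches $\mathcal X$ along a fixed path of bounded length. The number of moves is asymptotically Poisson with mean in $[1,3]$, so this adds probability at least $c$. Hence (10) holds.

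Take $n=\lfloor c_1\delta^{-j}\rfloor$. For small $c_1$, Lemma 3 bounds the probability of escape by $C(\delta+n\delta^j)\le\frac12$.

**Case 2: $\nu=d-\frac12$.** Let $M^1$ and $M^2$ be siblings of level $d$. Rule $i$ is the inward rule for the chain ending in $M^i$. Take $L=1/(10\delta)$ and $\mathcal X=M^1$.

A slip occurs in the block with probability at most $\frac15+o(1)$. Without slips, rule $i$ reaches $M^i$ in a bounded expected number of moves and stays there. So (10) holds with $c=\frac12$.

Take $n=\lfloor c_1\delta^{1-d}\rfloor$. For small $c_1$, Lemma 3 bounds the probability of escape by $C(\delta+nL\delta^d+n\delta^{d-1})\le\frac12$.

**The gain.** Given $\zeta$ and the entry pair, the expected noise collected in a block under rule $i$ is

$$\Gamma^i=\sum_{t\in\text{block}}\alpha_t\sum_x\varphi^i_t(x)\sigma(x)\zeta_t(x).$$

If it has not escaped, the walker chooses the rule with the larger $\Gamma^i$. Its state on entering the block depends only on noise from later times. Conditional on that state, $(\Gamma^1,\Gamma^2)$ is therefore a centred Gaussian vector. By (10),

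$$\operatorname{Var}(\Gamma^1-\Gamma^2)=\sum_t\alpha_t^2\sum_x\sigma(x)^2\big(\varphi^1_t(x)-\varphi_t^2(x)\big)^2\ge c\,\alpha L .$$

Thus $\mathbb E\max(\Gamma^1,\Gamma^2)=\frac12\mathbb E|\Gamma^1-\Gamma^2|\ge c\sqrt{\alpha L}$.

After the last block the walker nominates $\pi$. The noise collected then, and in blocks entered after escape, has mean zero. Mean rewards vanish on traps, and the expected number of other moves is bounded. So the mean rewards and the initial table together contribute at least $-C$, and contribute nothing if both are zero. Each block is entered without escape with probability at least $\frac12$, and (9) gives

$$\mathbb E\,Q_T(x)\ge c\,n\sqrt{\alpha L}-C .$$

In both cases $n\sqrt{\alpha L}$ has order $\sqrt\alpha\,\delta^{-\nu}$. Finally, $Q_*(x)$ is a constant, and is zero when $r=0$. $\square$
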